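\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Fork-Join with Extra Parities and Speed Matches\\
Clairvoyant Content Download for All I.I.D.\ Read Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare the fork-join system with the best possible use of coded storage.
The benchmark has $n$ disks, each holding a fraction $1/k$ of a file. It may use
any code and any preemptive schedule, and it knows all arrival and read times in
advance. Read times are i.i.d.\ with an arbitrary distribution, the arrival
sequence is arbitrary but independent of them, and cancellation is free. We prove
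that first-come-first-serve fork-join has mean download time no larger than the
benchmark if it has $O_\delta(n-k+\log 2k)$ parity disks and its disks are
$(1+\delta)n/k$ times faster. No moment, shape or load condition is needed. For
each fixed $\delta$ we determine the exact order of the number of parities that
this guarantee requires; for $n=k$ it is $\log k/\log\log k$. The factor $n/k$ in
the speed is also necessary. Our constants are polynomial in $1/\delta$, but
very large.
\end{abstract}

\section{Introduction}

A storage system can shorten downloads by adding redundancy or by scheduling
reads more carefully. Joshi, Liu and Soljanin \cite{JLS12} studied the first
option through the $(n,k)$ fork-join system. A file is encoded onto $n$ disks,
every request joins all $n$ queues, and the request is withdrawn once $k$ disks
have answered. Their aim was to understand the trade-off between storage and
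download time. They bounded the mean response time from both sides for Poisson
arrivals and exponential read times. For general read times they gave an upper
bound, and noted that their lower bound depends on memorylessness.

Later work developed the exponential model \cite{JLS14,BPC19}, including its
stability with heterogeneous disks \cite{GIP26}. For other distributions there
are bounds on latency and cost \cite{JSW17} and network-calculus delay bounds
\cite{FJ16}. Raaijmakers, Borst and Boxma \cite{RBB21} found the tail index of the
response time for heavy-tailed reads under a load condition. Their result shows
that the mean response time can be infinite even when an isolated request has
finite mean download time. Thus the performance of a fork-join system need not
reflect what its disks are capable of.

Optimality results have mostly restricted both the distribution and the competing
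policies. Shah, Lee and Ramchandran \cite{SLR16} compare degrees of redundancy for
memoryless and related distributions. Chen et al.\ \cite{Chen14} find optimal
online policies for exponential download threads. Zubeldia \cite{Zub19} obtains
asymptotically optimal policies in a many-server limit with shifted exponential
slowdowns. The closest work is that of Sun, Koksal and Shroff \cite{SKS16}, who
allow arbitrary arrivals. They prove exact or near optimality of replication
policies among causal non-preemptive policies, for new-better-than-used or
new-worse-than-used service times.

In this paper we allow every distribution of i.i.d.\ read times, every code and
every schedule. We show that fork-join matches the clairvoyant optimum in mean
download time once it is given more parities and more speed, and we determine how
much of each it needs. For long high-rate codes, the relative increase in both
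storage and speed tends to zero. The main step is to construct one deterministic
service curve that gives a lower bound for all schemes and an upper bound for the
augmented fork-join system. The lower bound applies in particular to fork-join
with general read times.

This style of comparison is known as resource augmentation. Kalyanasundaram and
Pruhs \cite{KP00} showed that speed can substitute for clairvoyance on one
machine, and Bulow and Klemperer \cite{BK96} showed that an extra bidder can
substitute for optimal auction design. We also use service curves
\cite{Chang00}, the split-merge comparison of \cite{JLS12}, and classical
time-reversal and ladder arguments for random walks \cite{Asm03}.

Section~\ref{sec:models} defines the two access models. Section~\ref{sec:idea}
states the main results and develops the tools. Section~\ref{sec:low} treats short
or low-rate codes. Section~\ref{sec:high} treats long high-rate codes, where most
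of the difficulty lies. Section~\ref{sec:examples} shows that the extra resources
are necessary, and Section~\ref{sec:conclusion} concludes.

\section{Two Content Access Models}\label{sec:models}

A file of unit size is stored on $n\ge k$ disks, each holding a block of size
$1/k$. We call $r=n-k$ the number of parities. Requests $1,\dots,J$ arrive at fixed
times $0\le A_1\le\dots\le A_J$. Disk $i$ needs time $X_{ij}$ to read its whole
block for request $j$. The $X_{ij}$ are independent copies of a random variable
$X$ with values in $[0,\infty)$. The \emph{mean response time}, or mean download
time, is the expected time from arrival to departure, averaged over the $J$
requests.

\subsection{The Fork-Join Model}

\begin{defn}[$(n,k)$ fork-join system \cite{JLS12}]
The blocks form a maximum distance separable (MDS) code. Each request places a
task in the first-come-first-serve queue of every disk. When $k$ of its tasks are
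complete, the request departs and its other tasks are removed at no cost. At
\emph{speed} $s$, the tasks take time $X_{ij}/s$. We write $T^s_{(n,k)}$ for the
mean response time.
\end{defn}

Let $D_j$ be the departure time of request $j$, and let $F_{ij}$ be the time at
which disk $i$ is done with it. With $F_{i0}=0$,
\begin{equation}\label{eq:rec}
U_{ij}=\max(F_{i,j-1},A_j)+\frac{X_{ij}}{s},\qquad
D_j=k\text{th smallest of }(U_{ij})_i,\qquad
F_{ij}=\min(U_{ij},D_j).
\end{equation}
At least $n-k+1$ disks have $F_{ij}=D_j$, so requests depart in order. Induction on
$j$ gives two monotonicity properties.
\begin{itemize}
\item[(P1)] For fixed $k$, adding disks does not increase any $D_j$.
\item[(P2)] The product $sT^s_{(n,k)}$ is nonincreasing in $s$. Indeed, in the
variables $s(F_{ij}-A_j)$ the recursion is monotone, and $s$ enters only through
the subtracted terms $s(A_j-A_{j-1})$.
\end{itemize}

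\subsection{The Clairvoyant Model}

\begin{defn}[$(n,k)$ scheme]
Knowing all $A_j$ and $X_{ij}$, a scheme chooses fractions $x_{ij}\in[0,1]$ with
$\sum_i x_{ij}\ge k$ for every $j$. Disk $i$ must work for time $x_{ij}X_{ij}$ on
request $j$, after $A_j$. Preemption and time sharing are free. A request departs
when all its work is done. We write $T^*=T^*_{(n,k)}$ for the infimum of the mean
response time over all schemes.
\end{defn}

The constraint says only that a user receives as much data as the file contains.
Hence $T^*$ is a lower bound for every code, including codes that decode from
parts of blocks. In particular, $T^*_{(n,k)}\le T^1_{(n,k)}$. In both models, each
read serves one request.

\section{Replacing Scheduling by Coding}\label{sec:idea}

The simplest example shows why redundancy might replace scheduling. A single
first-come-first-serve disk with Poisson arrivals has infinite mean response time
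if $\E[X^2]=\infty$. With a second copy of the file, the service time becomes
$\min(X_1,X_2)$, whose second moment is at most $\E[X_1X_2]=\E[X]^2$. Cancellation
removes the long reads that a good scheduler would have postponed. For general $k$
we must also control backlogs made of many moderate reads.

\subsection{Main Results}

Define
\begin{equation}\label{eq:psi}
\psi=\psi(k,r)=\min\Bigl\{v\in[r+1,\infty):\ v\ln\frac{ev}{r+1}\ge\ln k\Bigr\}.
\end{equation}
Then $r+1\le\psi\le\max(r+1,\ln k)$, and $\psi(k,0)\sim\ln k/\ln\ln k$.

\begin{thm}[Flexible Number of Disks]\label{thm:main}
Let $0<\delta\le1$ and $C=(100/\delta)^{20}$. For all $n\ge k\ge1$, every
distribution of $X$ and every arrival sequence,
\[
T^s_{(n',k)}\le T^*_{(n,k)}\qquad\text{whenever}\qquad
n'-k\ge C\psi(k,n-k)\quad\text{and}\quad s\ge(1+\delta)\frac nk .
\]
\end{thm}

Theorem~\ref{thm:nec} below shows that neither the order $\psi$ nor the factor
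$n/k$ can be improved. For long high-rate codes, the extra redundancy can also be
placed on the original disks.

\begin{thm}[Fixed Number of Disks]\label{thm:same}
Let $\delta$ and $C$ be as in Theorem~\ref{thm:main}, and suppose that $k'\ge1$ and
$n-k'\ge C\psi(k,n-k)$. Then $T^{1+\delta}_{(n,k')}\le T^*_{(n,k)}$ for every
distribution of $X$ and every arrival sequence.
\end{thm}

\begin{rem}
The blocks in Theorem~\ref{thm:same} are larger by the factor $k/k'$. If read times
are proportional to block size, the disks must therefore be $(1+\delta)k/k'$ times
faster. When $k\to\infty$ and $r/k\to0$, we may take $\delta=100(\psi/k)^{1/21}$
and $k'=n-\lceil C\psi\rceil$. Storage and speed then both increase by a factor
$1+o(1)$, uniformly over distributions and arrival sequences.
\end{rem}

\begin{rem}
By conditioning, both theorems hold for random arrivals independent of the read
times. Taking the upper limit as $J\to\infty$ gives the same inequalities for
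long-run mean response times, for example under Poisson arrivals of any rate.
\end{rem}

In the proofs we set $\eps=\delta/100\le1/100$, so that $C=\eps^{-20}$, and we write
$u=r+1$.

\subsection{Background on Single Queues}

For a nonnegative function $f(l,j)$, $l\le j$, put
\[
\Phi(f)=\frac1J\sum_{j=1}^J\max_{1\le l\le j}\bigl(A_l-A_j+f(l,j)\bigr).
\]
For a sequence $b=(b_j)$ we take $f(l,j)=b_l+\dots+b_j$. Then $\Phi(b)$ is the
average response time of one first-come-first-serve queue with service times
$b_j$. A constant $d$ stands for the constant sequence, so $\Phi(d)\ge d$. For a
\emph{service curve} $M:\{1,2,\dots\}\to[0,\infty)$ we take $f(l,j)=M(j-l+1)$. The
constant $d$ corresponds to the curve $M(m)=md$.

The functional $\Phi$ is monotone. Since $A_l-A_j\le0$, it also satisfies
\begin{equation}\label{eq:convex}
\Phi\Bigl(\sum_h c_hf_h\Bigr)\le\sum_h c_h\Phi(f_h)
\qquad\text{if } c_h\ge0 \text{ and } \sum_h c_h\le1 .
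\end{equation}

We use the following standard inequalities.
\begin{itemize}
\item \emph{Binomial tails.} For an integer $v\ge1$ and $0<t<1$,
\[
\Pr(\Bin(N,p)\ge v)\le(eNp/v)^v,\qquad
\Pr(\Bin(N,p)\le(1-t)Np)\le e^{-t^2Np/2}.
\]
\item \emph{Cantelli's inequality.} For $t>0$,
$\Pr(Z\ge\E Z-t)\ge t^2/(t^2+\mathrm{Var}\,Z)$.
\item \emph{Kingman's bound} \cite{King62}. A random walk from $0$ whose i.i.d.\
steps have mean $-g<0$ and variance $\sigma^2$ has expected supremum at most
$\sigma^2/(2g)$.
\item \emph{The maximal ergodic inequality.} Partial sums $S_m$ of i.i.d.\
nonnegative variables with mean $w$ satisfy $\Pr(\sup_m S_m/m>a)\le w/a$.
\end{itemize}

\begin{lem}\label{lem:king}
Let $\xi_j\ge0$ be identically distributed, and independent within each residue
class of $j$ modulo $L$. If $d\ge 0$ and $4L\,\E[\xi_1^2]\le d^2$, then
$\E\Phi(\xi)\le2\Phi(d)$.
\end{lem}

\begin{proof}
We may assume $d>0$. The difference $\Phi(\xi)-\Phi(d)$ is at most the average over
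$j$ of $\max_l\sum_{t=l}^j(\xi_t-d)$. Split this sum into residue classes. Read
backwards from $j$, each class gives a random walk with drift at most $-d/2$. By
Kingman's bound, the expected maximum is at most $L\,\E[\xi_1^2]/d\le d\le\Phi(d)$.
\end{proof}

\subsection{A Counting Bound for All Schemes}

A set of requests \emph{fits in time $y$} if there are fractions $x_{ij}\in[0,1]$,
for $i\le n$ and $j$ in the set, with $\sum_i x_{ij}\ge k$ for each $j$ and
$\sum_j x_{ij}X_{ij}\le y$ for each $i$. Let $G(N,y)$ be the largest size of a
subset of $N$ given requests that fits in time $y$.

\begin{lem}\label{lem:count}
Let $M$ be a service curve and $\gamma>0$. Each hypothesis below is assumed for
all $N\ge m\ge1$ and all $0\le y<M(m)$.
\begin{itemize}
\item[(a)] If $N-\E G(N,y)\ge\gamma(N-m+1)$, then $T^*\ge\gamma\Phi(M)$.
\item[(b)] If $\E G(N,y)\le\lceil(1-\eps)m\rceil-1+\eps^2N$, then
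$T^*\ge(1-\eps)\Phi(M)$.
\end{itemize}
\end{lem}

\begin{proof}
(a) Let $\tau_j=\max_{l\le j}(A_l+M(j-l+1))$ and
$\mathcal Q(t)=\{j:A_j\le t<\tau_j\}$. Then $J\Phi(M)=\int|\mathcal Q(t)|\,dt$. Fix
$t$ with $\mathcal Q(t)$ nonempty. Let $j$ be its smallest element, and let $j'$ be
the last request to arrive by time $t$. Choose $l\le j$ with $t-A_l<M(j-l+1)$. Put
$m=j-l+1$, $N=j'-l+1$ and $y=t-A_l$.

Under any scheme, those of the requests $l,\dots,j'$ that have departed by time $t$
fit in time $y$. So the expected number of requests present at time $t$ is at least
\[
N-\E G(N,y)\ge\gamma(j'-j+1)\ge\gamma|\mathcal Q(t)|.
\]
Integrating over $t$ proves (a).

(b) Put $m_0=\lceil(1-\eps)m\rceil\le m$. Then $N-m_0+1>N-(1-\eps)m\ge\eps N$. Hence
$N-\E G(N,y)\ge(1-\eps)(N-m_0+1)$, and (a) applies.
\end{proof}

\subsection{Rare Long Requests}

Let $Y$ be the $k$th smallest of $n$ independent copies of $X$. For $h\ge0$ put
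$p_h=2^{-h}$ and $Q_h=\inf\{y\ge0:\Pr(Y>y)\le p_h\}$. Then $Q_0=0$ and
$\Pr(Y>Q_h)\le p_h\le\Pr(Y\ge Q_h)$. Define
\[
d_h=\frac{p_hQ_h}{2n},\qquad \Lambda=\sup_{h\ge1}\frac{p_h}{2}\,\Phi(d_h).
\]
The next lemma is the reason that no moment condition is needed.

\begin{lem}\label{lem:rare}
We have $T^*\ge\Lambda$. Moreover, let $K>0$ and let $B_j\ge0$ be i.i.d.\ with
\begin{equation}\label{eq:rare}
\Pr(B_1>y)\le(32Kn)^{-2}\Pr(Y>y)^6\qquad\text{for all }y\ge0.
\end{equation}
Then $\E\Phi(KB)\le4\Lambda$.
\end{lem}

\begin{proof}
The total disk time of a request is at least its $k$th smallest read time. Among
$N$ requests, on average at least $Np_h$ have this read time at least $Q_h$. If
$y<md_h\le Nd_h$, a set that fits in time $y$ contains at most $ny/Q_h<Np_h/2$ of
them. So Lemma~\ref{lem:count}(a) applies with $\gamma=p_h/2$, and
$T^*\ge\Lambda$.

For the second claim, put $\xi^h_j=Kp_h^{-2}Q_h\one\{B_j>Q_{h-1}\}$ for $h\ge1$.
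Almost surely $B_j\le Q_h$ for some $h$. Considering the first such $h$ shows that
$KB_j\le\sum_{h\ge1}p_h^2\xi_j^h$. By \eqref{eq:rare},
\[
4\,\E[(\xi^h_1)^2]\le4K^2p_h^{-4}Q_h^2\,(32Kn)^{-2}(2p_h)^6=d_h^2 .
\]
Now \eqref{eq:convex} and Lemma~\ref{lem:king} with $L=1$ give
$\E\Phi(KB)\le\sum_{h\ge1}2p_h^2\Phi(d_h)\le4\Lambda$.
\end{proof}

\section{Short or Low-Rate Codes}\label{sec:low}

When $\psi>\eps^{15}k$, the fork-join system of Theorem~\ref{thm:main} has many
times more disks than the benchmark. The split-merge bound of \cite{JLS12} is then
sufficient. Let $Y'_j$ be the $k$th smallest of the $n'$ read times of request $j$.
By \eqref{eq:rec}, $D_j\le\max(D_{j-1},A_j)+Y'_j/s$, and therefore
\begin{equation}\label{eq:sm}
T^s_{(n',k)}\le\E\Phi(Y'/s).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main} when $\psi>\eps^{15}k$]
Choose $q\ge0$ with $\Pr(X<q)\le\eps^3k/n\le\Pr(X\le q)$, and put
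$d=(1-\eps)^2kq/n$.

Call a request \emph{easy} if more than $\eps k$ of its $n$ read times in the
benchmark are below $q$. By Markov's inequality, this has probability at most
$\eps^2$. Any other request needs total disk time at least $(1-\eps)kq$. If $y<md$,
a set that fits in time $y$ therefore contains fewer than $(1-\eps)m$ requests that
are not easy. Lemma~\ref{lem:count}(b) gives $T^*\ge(1-\eps)\Phi(d)$.

Next let $B_j=Y'_j\one\{Y'_j>q\}$. Since $n=k+r<2\eps^{-15}\psi$, we have
$n'\ge\eps^{-20}\psi\ge(6+\eps^{-4})n$. Divide the $n'$ disks into six groups of
size $n$ and a remainder. If $B_j>y$, then the $k$th smallest read time in each
group exceeds $y$. Also, fewer than $k$ read times in the remainder are at most
$q$, although their expected number is at least $k/\eps\ge100$. Hence
\[
\Pr(B_j>y)\le e^{-k/(3\eps)}\Pr(Y>y)^6\le(32k/\eps)^{-2}\Pr(Y>y)^6 .
\]
Take $s=(1-\eps)^{-3}n/k$. Then \eqref{eq:rare} holds with $K=1/(\eps s)$. Since
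$Y'_j\le q+B_j$, it follows from \eqref{eq:sm}, \eqref{eq:convex} and
Lemma~\ref{lem:rare} that
\[
T^s_{(n',k)}\le(1-\eps)\Phi(d)+\eps\,\E\Phi(KB)\le(1+4\eps)T^* .
\]
By (P2), a further speed factor $1+4\eps$ removes this loss. Finally,
$(1+4\eps)(1-\eps)^{-3}\le1+\delta$.
\end{proof}

\section{Long High-Rate Codes}\label{sec:high}

Throughout this section we assume
\begin{equation}\label{eq:high}
\psi\le\eps^{15}k .
\end{equation}
In particular, $\eps^{-15}\le k\le n\le2k$. Here the split-merge bound is too weak,
because it ignores the work that fast disks do on later requests.

\subsection{The Service Curve}

Put $\theta=\eps^{-8}u/n<1$, and choose $q\ge0$ with
$\Pr(X>q)\le\theta\le\Pr(X\ge q)$. Write
\[
\widetilde X=\min(X,q),\qquad w=\E\widetilde X,\qquad a=(1+\eps)w .
\]
Then $w\ge\theta q$ and $\mathrm{Var}\,\widetilde X\le qw$. If $q=0$, set
$M\equiv0$. For the rest of this subsection suppose $q>0$.

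Let $X_1,X_2,\dots$ be independent copies of $X$. Put
$S_t=\widetilde X_1+\dots+\widetilde X_t$ and $V_t=S_t-ta$, with $V_0=0$. Define
\[
\beta(m,z)=\Pr\bigl(\text{for some }1\le t\le m:\ V_1,\dots,V_t>0
\text{ and }V_t>z\bigr).
\]
This is the probability that a backlog drained at rate $a$ exceeds $z$ within $m$
steps, before it first empties. Let $z_h=\eps(1+\eps)^hq$ for $h\ge-1$. Let $h(m)$
be the least $h\ge0$ with $\beta(m,z_h)<\theta$. Our service curve is
\begin{equation}\label{eq:M}
M(m)=ma+z_{h(m)+1}.
\end{equation}
It does not depend on the arrivals. The function $h(m)$ is nondecreasing, and
$\beta(1,z)\ge\theta$ for $0<z<q-a$. Thus
\begin{equation}\label{eq:Mprop}
M(m+1)\ge M(m)+a,\qquad M(m)\ge q .
\end{equation}

We will twice use the ladder events $I_i=\{V_i\le V_t\text{ for all }0\le t\le i\}$,
$i\ge0$. The event $I_i$ depends only on the first $i$ steps. Reversing these steps
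and applying the maximal ergodic inequality gives
\begin{equation}\label{eq:ladder}
\Pr(I_i)\ge\Pr(V_t\le0\text{ for all }t)\ge1-w/a\ge\eps/2 .
\end{equation}

Put $L=n^2$ and $R_t=X_1+\dots+X_t$, without truncation. Call
$(X_1,\dots,X_L)$ \emph{slow} if at least one of the following holds:
\begin{itemize}
\item $R_t>ta$ for all $1\le t\le L$;
\item for some $m\le L$, we have $R_t>ta$ for all $1\le t<m$, and $R_m>M(m)$.
\end{itemize}

\begin{lem}\label{lem:slow}
The sequence $(X_1,\dots,X_L)$ is slow with probability at most
$2\eps^{-4}\theta$.
\end{lem}

\begin{proof}
Either the terms that witness slowness include a first one exceeding $q$, or
truncation leaves them unchanged. So one of the following events occurs.

(i) \emph{For some $m\ge0$, we have $V_1,\dots,V_m>0$ and $X_{m+1}>q$.} For each
$N$, the events $I_i\cap\{V_t>V_i\text{ for }i<t\le N\}$, $0\le i\le N$, are
disjoint. By independence and \eqref{eq:ladder},
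$\sum_{m\ge0}\Pr(V_1,\dots,V_m>0)\le2/\eps$. Hence (i) has probability at most
$2\theta/\eps$.

(ii) \emph{$V_L>0$.} By Chebyshev's inequality, the probability is at most
$q/(\eps^2wL)\le1/(\eps^2\theta n^2)\le\theta$.

(iii) \emph{For some $h\ge0$ and some $m$ with $h(m)=h$, we have
$V_1,\dots,V_m>0$ and $V_m>z_{h+1}$.} Fix $h$. The walk must first cross $z_h$,
while staying positive, by some time $m$ with $h(m)=h$. These crossing events
increase with $m$, and each has probability less than $\theta$. Their union thus
has probability at most $\theta$.

At the crossing the walk is at most $z_h+q$, so it must then rise by more than
$\eps z_h-q$. Kingman's bound gives $\E\sup_tV_t\le q/(2\eps)$. If $\eps z_h\ge2q$,
the strong Markov property and Markov's inequality bound the conditional
probability of this rise by $q/(\eps^2z_h)$. If $\eps z_h<2q$, that bound exceeds
$1$ and holds trivially. Summing over $h$, event (iii) has probability at most
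\[
\theta\sum_{h\ge0}\eps^{-3}(1+\eps)^{-h}=(1+\eps)\eps^{-4}\theta .
\]
The three bounds sum to at most $2\eps^{-4}\theta$.
\end{proof}

\subsection{Bounds on Mean Response Time}

Write $M^-=(1-8\eps)M$.

\begin{thm}[Upper Bound for Fork-Join]\label{thm:upper}
Assume \eqref{eq:high}. Let $1\le k'\le n'\le2n$ with $n'-k'\ge\eps^{-14}\psi$, and
let $s=(1-\eps)^{-1}(1-8\eps)^{-1}$. Then
\[
T^s_{(n',k')}\le\Phi(M^-)+2\eps\Lambda .
\]
\end{thm}

\begin{proof}
We compare fork-join with independent disks that abandon tasks at fixed deadlines.
When too many disks miss the same deadline, we charge the excess to a separate
queue.

Put $v=n'-k'+1\ge\eps^{-14}\psi$. By \eqref{eq:psi},
\begin{equation}\label{eq:small}
\Bigl(\frac{2e\,\eps^{-4}\theta n'}{v}\Bigr)^v
\le\Bigl(\frac{4e\,\eps^{2}u}{\psi}\Bigr)^v
\le\Bigl(\frac{u}{e\psi}\Bigr)^{\eps^{-14}\psi}
\le k^{-\eps^{-14}}\le n^{-4}.
\end{equation}

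\emph{Step 1: long requests.} Let $Y'_j$ be the $k'$th smallest of the $n'$ read
times of request $j$, and let $B_j=Y'_j\one\{Y'_j>q\}$. Let $y\ge q$ and
$p=\Pr(X>y)\le\theta$. By \eqref{eq:small},
\[
\Pr(B_j>y)=\Pr(\Bin(n',p)\ge v)\le n^{-4}(p/\theta)^v .
\]
We obtain $\Bin(n,p)$ from $\Bin(n,\theta)$ by keeping each success with
probability $p/\theta$. As $n\theta=\eps^{-8}u$, this gives
\[
\Pr(Y>y)\ge(p/\theta)^u\Pr(\Bin(n,\theta)\ge u)\ge\tfrac12(p/\theta)^u .
\]
Since $v\ge6u$, we get $\Pr(B_j>y)\le64n^{-4}\Pr(Y>y)^6$. This extends to $y<q$,
where $\Pr(B_j>y)=\Pr(B_j>q)$. Since $n\ge512/\eps$, Lemma~\ref{lem:rare} applies
with $K=2/\eps$:
\begin{equation}\label{eq:B}
\E\Phi(2B/\eps)\le4\Lambda .
\end{equation}
If $q=0$, then $Y'=B$, and the theorem follows from \eqref{eq:sm} (with $k'$ in
place of $k$), \eqref{eq:convex} and \eqref{eq:B}. From now on assume $q>0$.

\emph{Step 2: independent disks.} Put $A'_j=(1-\eps)sA_j$, and give request $j$ the
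deadline
\[
\tau_j=\max_{l\le j}\bigl(A'_l+M(j-l+1)\bigr).
\]
By \eqref{eq:Mprop}, $\tau_j\ge\tau_{j-1}+a$. With $F'_{i0}=0$, define
\[
U'_{ij}=\max(F'_{i,j-1},A'_j)+X_{ij},\qquad F'_{ij}=\min(U'_{ij},\tau_j).
\]
Extend the i.i.d.\ array $X_{ij}$ to $j\le0$. We claim that if $U'_{ij}>\tau_j$,
then the reversed sequence $(X_{ij},X_{i,j-1},\dots,X_{i,j-L+1})$ is slow.

Let $R_t=X_{ij}+\dots+X_{i,j-t+1}$. Let $l\le j$ be the last index with
$F'_{i,l-1}\le A'_l$, and put $m=j-l+1$. Then
\begin{align*}
\tau_j<U'_{ij}&\le F'_{i,j-t}+R_t\le\tau_j-ta+R_t\qquad(1\le t<m),\\
\tau_j<U'_{ij}&\le A'_l+R_m\le\tau_j-M(m)+R_m .
\end{align*}
If $m>L$, the first condition for slowness holds. Otherwise the second holds. This
proves the claim.

Let $\chi_j$ be the indicator that at least $v$ disks have a slow reversed sequence
at $j$. The disks are independent, so Lemma~\ref{lem:slow} and \eqref{eq:small}
give $\E\chi_j\le n^{-4}$. The $\chi_j$ are identically distributed, and they are
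independent within residue classes modulo $L$. Moreover,
\[
4L\,\E[(2q\chi_j/\eps)^2]\le\frac{16q^2}{\eps^2n^2}
\le\frac{\theta^2q^2}{4}\le\frac{w^2}{4}.
\]
By Lemma~\ref{lem:king} and the inequality $mw/2\le M^-(m)$,
\begin{equation}\label{eq:chi}
\E\Phi(2q\chi/\eps)\le2\Phi(w/2)\le2\Phi(M^-).
\end{equation}

\emph{Step 3: comparison.} Let $b_j$ be the amount by which the $k'$th smallest of
$(U'_{ij})_i$ exceeds $\tau_j$, or $0$ if it does not. If $b_j>0$, at least $v$
disks miss the deadline, so $\chi_j=1$. Also $U'_{ij}\le\tau_j+X_{ij}$, so
$b_j\le Y'_j$. Hence $b_j\le q\chi_j+B_j$.

Let $P_0=0$ and $P_j=\max(P_{j-1},\eps sA_j)+b_j$. We show by induction that the
fork-join system satisfies
\[
sF_{ij}\le F'_{ij}+P_j\qquad\text{and}\qquad sD_j\le\tau_j+P_j .
\]
The first inequality holds for $j=0$. If it holds for $j-1$, then
$sA_j=A'_j+\eps sA_j$ gives $sU_{ij}\le U'_{ij}+P_j-b_j$. Taking $k'$th smallest
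values gives the second inequality for $j$. Taking the minimum of these two bounds
gives the first.

Subtract $sA_j$ from the second inequality, divide by $s$, and average over $j$.
Using $s\ge1$ and \eqref{eq:convex}, we obtain
\begin{align*}
T^s_{(n',k')}&\le(1-\eps)\,\Phi\Bigl(\frac{M}{(1-\eps)s}\Bigr)
+\eps\,\E\Phi\Bigl(\frac{b}{\eps s}\Bigr)\\
&\le(1-\eps)\Phi(M^-)+\frac\eps2\,\E\Phi(2q\chi/\eps)
+\frac\eps2\,\E\Phi(2B/\eps).
\end{align*}
Now apply \eqref{eq:B} and \eqref{eq:chi}.
\end{proof}

\begin{thm}[Lower Bound for All Schemes]\label{thm:lower}
Assume \eqref{eq:high}. Then
\[
T^*_{(n,k)}\ge\max\bigl\{(1-\eps)\Phi(M^-),\ \Lambda\bigr\}.
\]
\end{thm}

\begin{proof}
The bound by $\Lambda$ is in Lemma~\ref{lem:rare}. For the other bound we may
assume $q>0$. Fix $N\ge m\ge1$, and write
\[
\mu=M(m),\qquad z=z_{h(m)-1},\qquad m_0=\lceil(1-\eps)m\rceil .
\]
Then $\mu=ma+(1+\eps)^2z$. Let $0\le y<(1-8\eps)\mu$ and $G=G(N,y)$. By
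Lemma~\ref{lem:count}(b), it suffices to prove
\begin{equation}\label{eq:goal}
\E G\le m_0-1+\eps^2N .
\end{equation}

\emph{Case 1: $z\le\eps\mu$.} Here the obstruction is total work. We have
$ma\ge(1-2\eps)\mu$, so $y<(1-\eps)^2mw$. Call request $j$ easy if
$\sum_i\widetilde X_{ij}<(1-\eps/2)nw$. By Chebyshev's inequality, this has
probability at most $4/(\eps^2n\theta)\le\eps^2$. Since $\sum_i(1-x_{ij})\le r$ and
$rq\le\eps^8nw$, any other request needs total disk time
\[
\sum_i x_{ij}X_{ij}\ge\sum_i\widetilde X_{ij}-rq\ge(1-\eps)nw .
\]
A set that fits in time $y$ contains fewer than $(1-\eps)m$ such requests. This
proves \eqref{eq:goal}.

\emph{Case 2: $z>\eps\mu$.} Here too many individual disks are overloaded. Since
$\mu\ge q$, we have $z>z_{-1}$. So $h(m)\ge1$ and $\beta(m,z)\ge\theta$. We first
show that
\begin{equation}\label{eq:p}
p:=\Pr\bigl(S_{m_0}>(1-7\eps)\mu\bigr)\ge\eps^5\theta m/24 .
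\end{equation}

For $0\le i<\lceil\eps m\rceil$, let $E_i$ be the event that all of the following
hold:
\begin{itemize}
\item $I_i$ occurs;
\item the walk $V_{i+t}-V_i$ first exceeds $z$ at a time $t_i\le m$, and it is
positive for $1\le t\le t_i$;
\item $S_{i+m}-S_{i+t_i}\ge(m-t_i)w-\eps\mu$.
\end{itemize}
Given the walk up to time $i+t_i$, the sum in the third condition has mean
$(m-t_i)w$ and variance at most $mqw\le\mu^2$. So \eqref{eq:ladder}, the strong
Markov property and Cantelli's inequality give
$\Pr(E_i)\ge(\eps/2)\,\theta\,(\eps^2/2)$. The number $Z$ of events $E_i$ that
occur therefore satisfies $\E Z\ge\eps^4\theta m/4$.

Put $m'=m+\lceil\eps m\rceil-1\le(1+\eps)m$ and $y_1=(1-3\eps)\mu$. On $E_i$,
\[
S_{m'}\ge S_{i+m}-S_i>z+mw-\eps\mu\ge\bigl((1+\eps)^{-2}-\eps\bigr)\mu\ge y_1 .
\]
If $E_i$ occurs, then $I_{i'}$ fails for $i<i'\le i+t_i$. So the intervals
$(i,i+t_i]$ of the events that occur are disjoint. On each of them $S$ increases by
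more than $z>\eps\mu$. Hence
\[
\eps\mu Z\le S_{m'}\one\{S_{m'}>y_1\}.
\]
Stopping $S$ when it first exceeds $y_1$ shows that the right side has expectation
at most
\[
(y_1+q+m'w)\Pr(S_{m'}>y_1)\le3\mu\Pr(S_{m'}>y_1).
\]
Thus $\Pr(S_{m'}>y_1)\ge\eps^5\theta m/12$.

Now select $m_0$ of the $m'$ summands uniformly at random. Their sum has the law of
$S_{m_0}$. Since $m_0/m'\ge1-2\eps$, the omitted part has conditional mean at most
$2\eps S_{m'}$. With conditional probability at least $1/2$, it is at most
$4\eps S_{m'}$. As $(1-4\eps)y_1\ge(1-7\eps)\mu$, this proves \eqref{eq:p}.

Consider a fixed set of $m_0$ requests. Call disk $i$ overloaded if the sum of
$\widetilde X_{ij}$ over the set exceeds $(1-7\eps)\mu$. The number of overloaded
disks is $\Bin(n,p)$, and \eqref{eq:p} gives $np\ge4\eps^{-2}um_0$.

Suppose the set fits in time $y$. Each overloaded disk then has
$\sum_j(1-x_{ij})\widetilde X_{ij}>\eps\mu\ge\eps q$, and hence
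$\sum_j(1-x_{ij})>\eps$. But $\sum_{i,j}(1-x_{ij})\le rm_0$. So at most
$rm_0/\eps\le np/2$ disks are overloaded. The probability that the set fits is
therefore at most
\[
e^{-np/8}\le e^{-m_0/(2\eps^2)}\le\eps^{2m_0}.
\]

Finally, we account for the scheme's freedom to choose the set. Every subset of a
fitting set fits, so at least $\binom G{m_0}$ of the $\binom N{m_0}$ sets of size
$m_0$ fit. Consequently,
\[
\E\biggl[\Bigl(\frac{(G-m_0+1)^+}{N}\Bigr)^{m_0}\biggr]
\le\E\binom G{m_0}\Big/\binom N{m_0}\le\eps^{2m_0}.
\]
Jensen's inequality gives $\E(G-m_0+1)^+\le\eps^2N$, which proves \eqref{eq:goal}.
\end{proof}

\subsection{Combining the Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main} under \eqref{eq:high}, and of
Theorem~\ref{thm:same}]
Under the hypotheses of Theorem~\ref{thm:upper}, the two bounds give
\[
T^s_{(n',k')}\le\bigl((1-\eps)^{-1}+2\eps\bigr)T^*\le(1+4\eps)T^* .
\]
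Since $(1+4\eps)s\le1+15\eps\le1+\delta$, property (P2) yields
$T^{1+\delta}_{(n',k')}\le T^*$.

For Theorem~\ref{thm:main}, take $k'=k$ and $n'=k+\lceil\eps^{-14}\psi\rceil\le2n$.
Then use (P1) and (P2) to pass to more disks and higher speeds. For
Theorem~\ref{thm:same}, the hypothesis gives $k=n-r\ge(\eps^{-20}-1)\psi$. So
\eqref{eq:high} holds, and we take $n'=n$.
\end{proof}

\section{Examples and Tightness}\label{sec:examples}

We now show that the extra resources in Theorem~\ref{thm:main} are needed.

\begin{thm}[Necessary Parities and Speed]\label{thm:nec}
Let $n,n'\ge k$.
\begin{itemize}
\item[(a)] For every $\sigma\ge1$ there is $c=c(\sigma)>0$ with the following
property. If $n'-k+1<c\,\psi(k,r)$ and $s=\sigma n/k$, then
$T^s_{(n',k)}>T^*_{(n,k)}$ for some distribution on $\{0,1\}$ and some arrival
sequence.
\item[(b)] If $s<n/k$, then $T^s_{(n',k)}>T^*_{(n,k)}$ for constant read times and
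some arrival sequence.
\item[(c)] Any constant $C=C(\delta)$ for which Theorem~\ref{thm:main} holds
satisfies $C\ge(\ln(1/\delta)-1)/(1+\delta)$.
\end{itemize}
\end{thm}

\begin{proof}
In all three parts, the $J$ requests arrive at time $0$.

(a) Let $v=n'-k+1$, and let $X$ be $1$ with probability $p$ and $0$ otherwise. If
$v<u$, take $J=1$. Then $T^s_{(n',k)}\ge p^v/s$ and $T^*\le\binom nu p^u$, so a
small $p$ suffices.

Now suppose $u\le v<c\psi$, with $c<1$. Then $\psi>u$, so $\psi\ln(e\psi/u)=\ln k$,
and
\begin{equation}\label{eq:few}
u\le v\le v\ln(ev/u)\le c\ln k .
\end{equation}
In particular, $k\ge e^{1/c}$, $n\le2k$ and $s\le2\sigma$. Put
$\gamma=1/(50\sigma)$, $p=\gamma u/n$ and $J=\lfloor1/p\rfloor\ge k/\ln k$.

Let $Z_j=\sum_{i\le n}X_{ij}$. Consider the scheme that first performs all reads of
length zero. This finishes every request with $Z_j<u$. It then reads all blocks of
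the remaining requests. Such a request waits no longer than the total load of its
$Z_j$ disks with nonzero read time. That load has conditional mean at most
$Z_j(1+Jp)\le2Z_j$. Since $Z_j\one\{Z_j\ge u\}\le u\binom{Z_j}{u}$,
\[
T^*\le2u\binom nu p^u\le2u(e\gamma)^u\le2e\gamma<\frac1{8\sigma}.
\]

In the fork-join system, a request with at least $v$ nonzero read times delays
itself and all later requests until time $1/s$ at least. Since
$\gamma u/2\le kp\le\gamma u$, a given request has this property with probability
at least
\[
\binom kv p^v(1-p)^k\ge\Bigl(\frac\gamma2\Bigr)^v\Bigl(\frac u{ev}\Bigr)^v
\ge k^{-c(1+\ln(2/\gamma))},
\]
by \eqref{eq:few}. Choose $c$ so small that this is at least $k^{-1/2}$, and that
$k\ge e^{1/c}$ implies $\sqrt k\ge2\ln k$. Then, with probability at least
$1-e^{-1}>1/2$, one of the first $\lceil J/2\rceil$ requests has the property.
Hence $T^s_{(n',k)}\ge1/(4s)\ge1/(8\sigma)>T^*$.

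(b) Let $X=1$. Then $T^s_{(n',k)}=(J+1)/(2s)$ for every $n'$. A scheme that assigns
$k$ reads per request to the disks in cyclic order finishes request $j$ at time
$\lceil jk/n\rceil$. So $T^*\le(J+1)k/(2n)+1$, and a large $J$ suffices.

(c) Let $X$ be exponential with mean $1$. Fork-join completes reads at total rate
at most $sn'$, so $\E D_j\ge jk/(sn')$. Consider the scheme that reads the $k$
fastest blocks of each request, serving requests in order. Let $H_n$ be the $n$th
harmonic number. The mean work per request at each disk is
\[
\kappa=\frac1n\sum_{i=1}^k(H_n-H_{n-i})=\frac{k-r(H_n-H_r)}{n}.
\]
For fixed $n$, this scheme finishes request $j$ in expected time at most
$j\kappa+O(\sqrt j)$. Letting $J\to\infty$, the conclusion of
Theorem~\ref{thm:main} requires $k/(sn')\le\kappa$. For $s=(1+\delta)n/k$, this
implies
\[
\frac{n'}k\ge\frac{1+(r/k)(H_n-H_r)}{1+\delta}.
\]
Take $r=\lfloor\delta k\rfloor$ and $n'=k+\lceil C\psi\rceil$, and let
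$k\to\infty$. Eventually $\psi=r+1$, and $H_n-H_r\to\ln(1+1/\delta)$. Thus
$1+C\delta\ge(1+\delta\ln(1/\delta))/(1+\delta)$, which is the claim.
\end{proof}

\section{Conclusion and Future Work}\label{sec:conclusion}

We compared fork-join with all codes and clairvoyant schedules, for i.i.d.\ read
times and arbitrary arrivals independent of them. At speed $(1+\delta)n/k$, the
least number of parities with which fork-join always matches the optimal mean
download time is $\Theta_\delta(\psi(k,n-k))$. Neither the policy nor the number of
parities depends on the read-time distribution or on the traffic.

The result determines orders of growth, and our constant is far too large to guide
the choice of a practical code. The best constant lies between order
$\ln(1/\delta)$ and order $\delta^{-20}$. Closing this gap is the most immediate
problem. Our proofs do not cover heterogeneous disks, correlated read times, or
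the costs of cancellation and decoding. It would also be interesting to know
whether another policy that ignores the distribution can replace $\psi$ by
$n-k+1$.

\end{document}
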